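# Enclosing simplices of logarithmic condition number for polynomial regression under shape constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Wahl and Espinasse enforce the nonnegativity of $\sum_{j=0}^m\alpha_jx^{d_j}$ on $[0,1]$ through $m+1$ linear constraints, given by the vertices of an enclosing simplex. The worst-case error of such constraints, relative to the oscillation of the function, is determined by a condition number $\kappa$. For polynomials of degree $m$, their simplex and the Bernstein simplex both have $\kappa\ge 2^{m-1}$. We give an explicit simplex with $\kappa=(2/\pi+o(1))\log m$ and prove that no enclosing simplex has a smaller leading constant. For arbitrary real exponents $0=d_0<\dots<d_m$ with $m\ge2$, we prove that some enclosing simplex has $\kappa\le C(\log m)^{9/2}$, where $C$ is absolute. These bounds extend to full tensor products in any number of variables.

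**Keywords.** shape constraints, enclosing simplex, nonnegative basis, condition number, Müntz polynomials

## 1 Introduction

Monotonicity or bound requirements on a regression function amount to the nonnegativity of a function that depends linearly on the coefficients. Wahl and Espinasse [17] replace this requirement by as few linear inequalities as possible. They enclose the curve $(x^{d_1},\dots,x^{d_m})$ in a simplex and impose one inequality at each vertex, so that fitting becomes a quadratic program.

The quality of the method depends on the simplex. Theorem 1 of [17] provides one, and Theorem 2 asserts that it lies inside every other enclosing simplex. That assertion already fails for cubic polynomials (Proposition 2). We therefore compare simplices by the worst-case error of their constraints.

For polynomials we solve this optimization problem asymptotically, including the constant. With the same number of constraints as in [17], the error falls from exponential to logarithmic in the degree. For all the power law functions of [17, Theorem 1], we obtain a polylogarithmic bound that does not depend on the exponents. A standard argument gives a bound linear in $m$. To our knowledge no sublinear bound was known, even for polynomials.

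Section 2 reviews earlier work. Sections 3 and 4 state the results in one and in several variables. Sections 5 and 6 discuss their use, and the proofs are gathered in the appendix.

## 2 Selected bibliography

The classical enclosure uses Bernstein coefficients. Farouki and Goodman [6] proved that the Bernstein basis is optimally stable among nonnegative bases. This is minimality in a partial order, and it does not prevent an exponential condition number in the uniform norm.

Tordesillas and How [16] minimize the volume of the simplex instead. Their MINVO basis is numerically certified to be globally optimal for $m\le3$, and they give feasible solutions in higher degree.

Other methods use larger descriptions, such as degree elevation (Allen and Kirby [1]), second-order cones (Harris and Parrilo [8]) or semidefinite programs (Curmei and Hall [4]). We keep exactly $m+1$ linear constraints.

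For bases of arbitrary sign, the best condition number for polynomials has order $\log m$; see Foucart [7]. This already gives a lower bound of that order for our problem. The order is attained by Lagrange bases, whose best Lebesgue constant is $\frac2\pi\log m+O(1)$ (Erdős [5]). Lagrange bases change sign, however, and give no enclosure.

Our proofs borrow several ideas. For polynomials we use Fejér's positivity criterion for convex coefficients, Szegő's inequality for the conjugate derivative [18], and the trace duality used for projection constants [11]. For power laws, the eigenvalue count is modelled on time and frequency limiting [12], and the hierarchical basis on Alpert's wavelets [2]. The choice of a measure is in the spirit of Kiefer and Wolfowitz [10] and Lewis [13]. Adding majorants to signed functions to obtain a nonnegative basis appears, in $L_1$, in the work of Johnson and Schechtman [9].

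## 3 Univariate case

Throughout, $\|\cdot\|$ is the uniform norm or its dual, and $C$ denotes absolute constants.

### 3.1 First approach: the cost of a simplex

Let $V$ be a space of continuous functions on a compact set, with basis $1,f_1,\dots,f_m$, where $m\ge1$. We identify a point $t\in\mathbb R^m$ with the functional
$$\chi\Big(\alpha_0+\sum_i\alpha_if_i\Big)=\alpha_0+\sum_i\alpha_it_i .$$
The vertices $\chi_0,\dots,\chi_m$ of a simplex $S$ have a dual basis $\lambda_0,\dots,\lambda_m$ in $V$, so that
$$P=\sum_j\chi_j(P)\lambda_j\quad(P\in V),\qquad \sum_j\lambda_j=1. \tag{1}$$
The simplex is *enclosing* if it contains all the points $(f_1(x),\dots,f_m(x))$. This means exactly that every $\lambda_j$ is nonnegative. The constraints $\chi_j(P)\ge0$ then imply $P\ge0$. We set
$$\kappa(S)=\max_j\|\chi_j\|,\qquad \kappa(V)=\inf_{S\text{ enclosing}}\kappa(S).$$
For an enclosing simplex, $\kappa(S)$ is the uniform condition number of the basis $(\lambda_j)$. By convexity of the norm, $S\subset S'$ implies $\kappa(S)\le\kappa(S')$.

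**Proposition 1.** *For an enclosing simplex $S$ and every $P\in V$,*
$$0\le \min P-\min_j\chi_j(P)\le\frac{\kappa(S)-1}{2}\,(\max P-\min P),$$
*and the factor on the right is the smallest possible.*

The next proposition collects elementary benchmarks.

**Proposition 2.**

1. *For polynomials of degree at most $m$ on $[0,1]$, the simplex of [17, Theorem 1] contains the Bernstein simplex, strictly if $m\ge3$. Both have $\kappa\ge2^{m-1}$.*
2. *Every space $V$ as above satisfies $\kappa(V)\le2m-1$.*

### 3.2 Theorems in dimension 1: polynomials

Let $\mathcal P_m$ be the space of polynomials of degree at most $m$ on $[0,1]$, with $m\ge3$. We write its elements in the Chebyshev basis, $P(x)=\sum_{k=0}^m\alpha_kT_k(2x-1)$, and we put
$$\ell=\frac2\pi\log(8m),\qquad A=\sqrt{2\ell},\qquad\theta_j=\frac{(2j+1)\pi}{2m+2}.$$

**Theorem 1.** *For $m\ge3$, the functionals*
$$\chi_j(P)=\alpha_0+(A+\ell)\sum_{k=1}^m\left(\frac km+\frac1{A+\frac2\pi\log\frac mk}\right)\alpha_k\cos k\theta_j,\qquad0\le j\le m, \tag{2}$$
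*are the vertices of an enclosing simplex $S_m$ for $\mathcal P_m$. In particular, if they are all nonnegative at $P$, then $P\ge0$ on $[0,1]$. Moreover,*
$$\kappa(S_m)\le\ell+2\sqrt{2\ell}+1 .$$

The idea is to add Fejér kernels to the Dirichlet kernel until it becomes nonnegative, which costs a logarithmic mass. They are chosen so that the inverse Fourier multiplier has norm at most $1+o(1)$.

The next theorem shows that the leading term cannot be lowered.

**Theorem 2.** *For $m\ge3$, every enclosing simplex $S$ for $\mathcal P_m$ satisfies*
$$\kappa(S)\ge\frac2\pi(\log m-\log\log m)-C.$$
*Consequently $\kappa(\mathcal P_m)\sim\kappa(S_m)\sim\frac2\pi\log m$ as $m\to\infty$.*

Thus, to leading order, a nonnegative partition of unity can be as well conditioned as the best Lagrange basis.

### 3.3 Generalization: power law functions

**Theorem 3.** *Let $m\ge2$ and let $0=d_0<d_1<\dots<d_m$ be real. The curve $(x^{d_1},\dots,x^{d_m})$, $x\in[0,1]$, has an enclosing simplex $S$ with*
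$$\kappa(S)\le C(\log m)^{9/2},$$
*where $C$ depends neither on $m$ nor on the exponents.*

Fourier series are no longer available here. We show instead that, after $O(\log^2m)$ linear conditions, a function of the space can be cut at a given point into two pieces that almost belong to the space. Repeated cutting gives a localized basis, which is then made nonnegative.

## 4 Multivariate case

Let $V_i$ be a space of power law functions of $x_i\in[0,1]$, of dimension $m_i+1$ and containing the constants. Let $V=V_1\otimes\dots\otimes V_v$. An enclosing simplex for $V$ has $\prod_i(m_i+1)$ vertices, which is the number of constraints in [17, Corollary 3].

**Theorem 4.** *We have $\kappa(V)\le\prod_i\kappa(V_i)$. In particular, $\kappa(V)\le\prod_iC(\log m_i)^{9/2}$ when all $m_i\ge2$.*

*If $V_i=\mathcal P_{m_i}$ with all $m_i\ge3$, then every enclosing simplex, whether or not it is a tensor product, satisfies*
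$$\kappa(S)\ge\prod_{i=1}^v\max\Big\{1,\ \frac2\pi(\log m_i-\log\log m_i)-C\Big\}.$$
*Hence, for polynomials, with $v$ fixed and $\min_i m_i\to\infty$,*
$$\kappa(V)\sim\Big(\frac2\pi\Big)^v\prod_{i=1}^v\log m_i ,$$
*and the tensor products of the constraints (2) attain this asymptotic value.*

## 5 Practical considerations

The matrix of (2) is a discrete cosine transform composed with a diagonal matrix. Monotonicity in one variable is imposed by applying the constraints to the corresponding derivative, and an upper bound $b$ by applying them to $b-P$. By Proposition 1, the constraints accept every $P$ with $\min P\ge\frac{\kappa-1}{\kappa+1}\max P$.

If some terms of a tensor product are dropped, the constraints stay sufficient and the error bound stays valid. We claim no optimality in that case.

Our criterion is a worst-case one. A particular polynomial may pass the Bernstein test and fail (2).

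## 6 Examples

The table compares the proved bounds on $\kappa$ for $\mathcal P_m$. Each method uses $m+1$ constraints.

| $m$ | Simplex of [17] or Bernstein | Proposition 2, item 2 | Theorem 1 |
|---|---|---|---|
| 5 | $\ge16$ | $\le9$ | $\le7.7$ |
| 10 | $\ge512$ | $\le19$ | $\le8.6$ |
| 20 | $\ge524288$ | $\le39$ | $\le9.4$ |
| 100 | $\ge2^{99}$ | $\le199$ | $\le11.1$ |

## 7 Perspectives and Conclusions

For polynomials, the best condition number of an enclosing simplex is now known to leading order. For power laws, its supremum over the exponents lies between $(2/\pi-o(1))\log m$ and $C(\log m)^{9/2}$, and we do not know the exact order. Theorem 3 is an existence result, and explicit constraints would be useful. The other function families of [17, Section 3.3] are not covered by Theorem 3.

## Appendix: proofs

Auxiliary notation is local to each proof.

### Proposition 1.

*Proof.* The first inequality follows from (1). Let $[b-s,b+s]$ be the smallest interval containing the range of $P$. Since $\chi_j(1)=1$,
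$$\chi_j(P)\ge b-\kappa s=\min P-(\kappa-1)s.$$
If $\kappa>1$, choose $j$ and $P$ with $\|P\|=1$ and $\chi_j(P)=-\kappa$. As $|b|+s\le1$, the last inequality forces $s=1$ and $b=0$, and it is then an equality. □

### Proposition 2.

*Proof.* The barycentric coordinates in [17] are $(j+1)x^j(1-x)^2$ for $j\le m-2$, then $mx^{m-1}(1-x)$ and $x^m$. Their Bernstein coefficients are nonnegative, which proves the inclusion. For $m\ge3$ the two bases differ, so the inclusion is strict.

The Bernstein coefficients of $T_m(2x-1)$ have moduli $\binom{2m}{2j}/\binom mj$. The largest is at least $\sum_j\binom{2m}{2j}/\sum_j\binom mj=2^{m-1}$.

For item 2, choose points $y_0,\dots,y_m$ maximizing the modulus of the interpolation determinant. Their Lagrange functions satisfy $|L_j|\le1$. The functions $\lambda_j=(1-L_j)/m$ are nonnegative and sum to $1$. Their dual functionals are $\sum_{i\ne j}P(y_i)-(m-1)P(y_j)$, of norm at most $2m-1$. □

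### Theorem 1.

*Proof.* With $2x-1=\cos\theta$, the space $\mathcal P_m$ consists of the cosine polynomials of degree at most $m$. Put $c=2/\pi<2/3$ and $\delta=1/A$. Since $m\ge3$, we have $\ell>2$ and $\delta<1/2$. For $0<u\le1$ let
$$\psi(u)=\frac1{A-c\log u},\qquad a(u)=\frac1{u+\psi(u)}.$$
Set $a_0=A+\ell$, $a_k=a(k/m)$ for $1\le k\le m$, and
$$Q(\theta)=a_0+2\sum_{k=1}^ma_k\cos k\theta,\qquad\lambda_j(\theta)=\frac{Q(\theta-\theta_j)+Q(\theta+\theta_j)}{2(m+1)a_0}.$$
Formula (2) reads $\chi_j(P)=\sum_k(a_0/a_k)\alpha_k\cos k\theta_j$. Discrete cosine orthogonality gives $\chi_i(\lambda_j)=\delta_{ij}$. It remains to prove that $Q\ge0$ and to bound $\|\chi_j\|$.

*Step 1: second differences.* From $u\psi'=c\psi^2$ we get
$$(u+\psi)^3(u^2a''-c)=u^2(2-cu-3c\psi)+2cu\psi^2(1-c\psi).$$
Since $\psi\le\delta$, the function $q(u)=a(u)+c\log u$ satisfies
$$q''\ge\beta:=\frac{2-c-3c\delta}{(1+\delta)^3}>0 .$$
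It extends continuously to $0$ with $q(0)=A$. Define
$$w_l=a_{l-1}-2a_l+a_{l+1}\quad(1\le l<m),\qquad w_m=a_{m-1}-a_m,\qquad v_l=\frac{4c}{4l^2-1}.$$
We claim that
$$w_l\ge v_l+\beta/m^2\qquad(1\le l\le m). \tag{3}$$
We have $a_0=q(0)+c\log(8m)$ and $a_k=q(k/m)+c\log(m/k)$. For $l<m$, the function $q$ contributes at least $\beta/m^2$ to $w_l$. The logarithms contribute $c\log4\ge v_1$ if $l=1$, and $-c\log(1-l^{-2})\ge v_l$ if $l\ge2$.

For $l=m$, convexity gives $m^2w_m\ge m|a'(1)|\ge3(1+\delta)^{-2}$. Since $\beta\le(2-c)(1+\delta)^{-2}$,
$$m^2w_m-\beta\ge\tfrac49(1+c)\ge\tfrac{36}{35}c\ge m^2v_m .$$
This proves (3).

*Step 2: positivity.* Let $0<\theta\le\pi$, $s=\sin(\theta/2)$ and $N=2m+1$. Let $D_l=\sin((l+\frac12)\theta)/s$ be the Dirichlet kernel. Two summations by parts give
$$s^2Q=a_ms^2D_m+\sum_{l=1}^mw_l\sin^2(l\theta/2). \tag{4}$$
We may therefore assume $D_m<0$. Then $\theta>2\pi/N$, so $s\ge2/N$. Also
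$$\sum_{l=1}^m\sin^2(l\theta/2)=\frac{N-D_m}4\ge \frac N4\ge\frac{m^2}N.$$

The Fourier series of $|\sin|$ can be written $s=\sum_{l\ge1}v_l\sin^2(l\theta/2)$. We have $\sum_{l>m}v_l=2c/N$ and $D_l\ge-1/s$, so Abel summation gives
$$\sum_{l>m}v_l\sin^2\frac{l\theta}2=\frac cN-\frac14\sum_{l>m}(v_l-v_{l+1})(D_l-D_m)\le\frac cN+\frac{v_{m+1}}4\Big(D_m+\frac1s\Big).$$
Combining this with (3) and (4),
$$s^2Q\ge\Big(a_ms^2-\frac{v_{m+1}}4\Big)\Big(D_m+\frac1s\Big)+(1-a_m)s+\frac{\beta-c}N .$$
The first product is nonnegative, because $a_m=1/(1+\delta)\ge2/3$ and $v_{m+1}/4\le c/N^2$. The remaining terms, multiplied by $N(1+\delta)^3$, are at least
$$(2-2c)+(2-6c)\delta+(4-3c)\delta^2+(2-c)\delta^3\ge\tfrac23-2\delta+2\delta^2>0 .$$
Hence $Q\ge0$.

*Step 3: the norm.* Write $1/a_k=k/m+\psi_k$, with $\psi_0=1/a_0$ and $\psi_k=\psi(k/m)$ for $k\ge1$. We bound these two multipliers on $\mathcal P_m$.

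The multiplier $k/m$ has norm at most $1$, which is Szegő's inequality. Indeed, let $F\ge0$ be the Fejér kernel with coefficients $(1-|k|/m)_+$. The measure with masses $(-1)^iF(i\pi/m)/(2m)$ at the points $i\pi/m$, $0\le i<2m$, has total variation $1$. Its Fourier coefficients are $|k|/m$ for $|k|\le m$.

The sequence $(\psi_k)$ is increasing and concave. At $k\ge2$, concavity follows from $u^2\psi''=-c\psi^2(1-2c\psi)\le0$. At $k=1$, put $b=1/\psi_1\ge2$ and $h=c\log2$. Since $b\ge3h$,
$$\psi_1-\psi_0=\frac{3h}{b(b+3h)}\ge\frac h{b(b-h)}=\psi_2-\psi_1.$$
Thus $\delta-\psi_k$ is convex and decreasing, and it vanishes at $k=m$. As in (4), it is the coefficient sequence of a nonnegative kernel, whose mean is $\delta-\psi_0$. So the multiplier $(\psi_k)$ has norm at most $2\delta-\psi_0$. Finally,
$$\|\chi_j\|\le a_0(1+2\delta-\psi_0)=(A+\ell)(1+2/A)-1=\ell+2\sqrt{2\ell}+1.\qquad\square$$

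### Theorem 2.

*Proof.* We again use cosine polynomials. Let $N=2m+1$, $p=\lceil\log^2m\rceil\le m$ and $w(y)=\cos^{2p}(y/2)$. Consider the $N$ points $y_i=(2i+1)\pi/N$ modulo $2\pi$, and the signs $\epsilon_i=\operatorname{sign}D_m(y_i)$. Define
$$\mathcal Tf(\varphi)=\frac1N\sum_i\epsilon_iw(y_i)f(\varphi+y_i),\qquad\mathcal T^+f(\varphi)=\frac1N\sum_iw(y_i)f(\varphi+y_i).$$
The points and weights are symmetric, so each $\cos k\varphi$ is an eigenfunction of $\mathcal T$. Summing the eigenvalues over $0\le k\le m$,
$$\operatorname{tr}\mathcal T=\frac1{2N}\sum_i\epsilon_iw(y_i)\big(D_m(y_i)+1\big)\ge\frac1{2N}\sum_i\frac{w(y_i)}{|\sin(y_i/2)|}-\frac12 .$$
For $0<|y|\le p^{-1/2}$ we have $w(y)/|\sin(y/2)|\ge2/|y|-p|y|/2$. Keeping only these points gives
$$\operatorname{tr}\mathcal T\ge\frac1\pi\log\frac N{\sqrt p}-C. \tag{5}$$

The equal-weight rule on the $y_i$ is exact in degree $p+m<N$. Hence, for $f\in\mathcal P_m$,
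$$\mathcal T^+f(\varphi)=\int_0^\pi\frac{w(\theta-\varphi)+w(\theta+\varphi)}{2\pi}\,f(\theta)\,d\theta. \tag{6}$$
The numbers $\theta\pm\varphi$ add up to $2\theta$. So one of them is at distance at least $\min(\theta,\pi-\theta)$ from $2\pi\mathbb Z$. The kernel in (6) is therefore at most
$$W(\theta)=\frac{1+w(\min(\theta,\pi-\theta))}{2\pi},\qquad\text{and}\qquad\int_0^\pi W\le\frac12+\frac C{\sqrt p}.$$
Since $\lambda_j\ge0$, we have $|\mathcal T\lambda_j|\le\mathcal T^+\lambda_j\le\int W\lambda_j$. By (1),
$$\operatorname{tr}\mathcal T=\sum_j\chi_j(\mathcal T\lambda_j)\le\kappa(S)\sum_j\int_0^\pi W\lambda_j=\kappa(S)\int_0^\pi W. \tag{7}$$
Together with (5), this proves the lower bound. The asymptotic formula then follows from Theorem 1. □

### Theorem 3.

With $x=e^{-t}$, the space becomes $V=\operatorname{span}\{e^{-d_jt}\}$ on $[0,\infty]$. We use two published facts.

* Real exponentials form a Chebyshev system: $\det(e^{-d_jt_i})$ has a fixed nonzero sign for increasing $t_i$ [14]. So the derivative of a nonconstant $f\in V$ has at most $m-1$ zeros, and $\int_0^\infty|f'|\le2m\|f\|$.
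* If $f=c_0+\sum_{j=1}^mc_je^{-d_jt}$ has real parameters and $a<t<b$, then $|f'(t)|\le(2m-1)\|f\|_{[a,b]}/\min(t-a,b-t)$ (Borwein and Erdélyi [3]).

We begin with the cutting lemma.

**Lemma 1.** *Let $a>0$ and $0<\varepsilon<1/2$. There is a subspace of $V$, of codimension at most $C\log^2(m/\varepsilon)$, on which*
$$\Big|\int_{t>a}f\,d\sigma\Big|\le\varepsilon\|f\|$$
*for every finitely supported real measure $\sigma$ on $[0,\infty)\setminus\{a\}$ that annihilates $V$ and has total variation at most $1$.*

*Proof.* By rescaling the exponents we take $a=1$. Let $f=\sum_jc_je^{-d_jt}$ with $\|f\|\le1$. Our first linear condition is $f(1)=0$. For $z=x+iy$ define
$$B(z)=\prod_{j\ge1}\frac{d_j-z}{d_j+z},\qquad\Theta(z)=e^zB(z),\qquad\hat\sigma(z)=\int e^{-zt}d\sigma,$$
$$\sigma_+(z)=\int_{t>1}e^{-z(t-1)}d\sigma,\qquad\sigma_-(z)=\int_{t<1}e^{-z(t-1)}d\sigma,$$
$$G_+(z)=\int_1^\infty f'(t)e^{z(t-1)}dt,\qquad G_-(z)=\int_0^1f'(t)e^{z(t-1)}dt .$$
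The integral $G_+$ converges for $x\le0$. As $f(1)=0$, it continues to the rational function $z\sum_{j\ge0}c_je^{-d_j}/(z-d_j)$, which is $O(1/|z|)$ at infinity.

For $x\le0$ we have $|G_+|\le2m$ and $|\sigma_-|\le1$. For $x\ge0$ we have $|G_-|\le2m$ and $|\sigma_+|\le1$.

The function $G=e^z(G_++G_-)$ is the rational continuation of $\int_0^\infty f'e^{zt}dt$. Its poles are simple and lie among $d_1,\dots,d_m$. Also $\hat\sigma$ vanishes at every $d_j$. The maximum principle in the half-plane $x\ge0$ gives $|BG|\le2m$ and $|\hat\sigma/B|\le1$. In particular,
$$|\Theta G_+|\le2m+|\Theta|\,|G_-|\le 2m(1+|\Theta|)\qquad(x\ge0). \tag{8}$$

*Size of $\Theta$.* Let $\tau(u)=\sum_{j\ge1}2d_j/(d_j^2+u^2)$. This function decreases and satisfies $\tau(u)\le m/u$. Let $\omega\in[1,m]$ be the least $u\ge1$ with $\tau(u)\le1$. For $x\ge0$,
$$\log|\Theta|=x-\sum_{j\ge1}\operatorname{artanh}\frac{2xd_j}{d_j^2+|z|^2}\le x\big(1-\tau(|z|)\big).$$
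Either $\tau(\omega)=1$ or $\omega=1$. In both cases $|\Theta|\le e$ on the half-disc $\{x\ge0,\ |z|\le\omega\}$.

Next, $\partial_x\log|\Theta|=1-\sum_{j\ge1}\operatorname{Re}\frac{2d_j}{d_j^2-z^2}$, and $\operatorname{Re}(1/\zeta)\le1/\operatorname{Re}\zeta$ when $\operatorname{Re}\zeta>0$. Integrating horizontally from the imaginary axis gives
$$\log|\Theta|\ge x\Big(1-\tau\big(\sqrt{y^2-x^2}\big)\Big)\ge0\qquad(x\ge0,\ |y|\ge\omega+x). \tag{9}$$

*Contours.* Let $\Gamma_1$ consist of the two rays $\pm i\omega+\rho e^{\pm3\pi i/8}$, $\rho\ge0$. Let $\Gamma_2$ and $\Gamma_3$ be the broken lines from $i\omega$ to $-i\omega$ through $-\omega/2$ and $\omega/2$ respectively. All are oriented downwards.

The residues of $G_+\sigma_+/z$ add up to $\int_{t>1}f\,d\sigma$, and all its poles lie to the right of $\Gamma_1\cup\Gamma_2$. On $\Gamma_2$ we substitute $\sigma_+=e^z\hat\sigma-\sigma_-$. The function $G_+e^z\hat\sigma/z$ is entire, so its integral can be moved to $\Gamma_3$. We obtain
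$$2\pi i\int_{t>1}f\,d\sigma=\int_{\Gamma_1}G_+\sigma_+\frac{dz}z-\int_{\Gamma_2}G_+\sigma_-\frac{dz}z+\int_{\Gamma_3}(\Theta G_+)\frac{\hat\sigma}B\,\frac{dz}z. \tag{10}$$

In each integral, the factor depending on $\sigma$ has modulus at most $1$. Let $h$ be the other factor, namely $G_+$ or $\Theta G_+$. It depends linearly on $f$. Let $\rho(z)$ be the distance from $z$ to $\{\pm i\omega\}$.

For $z$ on $\Gamma_1$, $\Gamma_2$ or $\Gamma_3$, the disc of centre $z$ and radius $\rho(z)/4$ lies respectively in the sectors of (9), in the left half-plane, or in the half-disc. By the bounds above, $h$ is holomorphic on this disc and $|h|\le8m$ there.

*Estimates.* Fix $0<\eta\le1/(3m)$. We split the contours into three parts.

The part $\rho\le\eta$ contributes $O(m\eta)$ to (10), since $|z|\ge1/\sqrt5$ on the contours.

The part $\rho\ge1/\eta$ lies on $\Gamma_1$. There $y^2-x^2\ge4m^2$, so $|\Theta|\ge e^{x/2}$ by (9). The inequality of Borwein and Erdélyi gives $|f'|\le4m$ on $[1/2,1]$, whence $|G_-|\le2me^{-x/2}+4m/x$. By (8), $|G_+|\le Cm/\rho$. This part also contributes $O(m\eta)$.

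The remaining part is covered by $O(\log(1/\eta))$ discs with centres $z$ on the respective contours and radii $\rho(z)/8$. We require $h$ to vanish to order $\lceil2\log_2(1/\eta)\rceil$ at each centre. These are $O(\log^2(1/\eta))$ real linear conditions on $f$, independent of $\sigma$. By the Schwarz lemma, $|h|\le8m\eta^2$ on these discs. As $\int|dz|/|z|=O(\log(1/\eta))$ over this part, it too contributes $O(m\eta)$.

Taking $\eta=\varepsilon/(Cm)$ completes the proof. □

*Proof of Theorem 3.* Let $n=m+1$, and let $r$ be the codimension bound of Lemma 1, rounded up. Call a quantity *negligible* if it is at most $Cn^C\varepsilon^{1/C}$ for an absolute $C$. We take $\varepsilon=n^{-C_0}$, with an absolute $C_0$ so large that all the negligible quantities below are at most $n^{-10}$. Then $r=O(\log^2n)$. By Proposition 2 we may assume that $n$ is large, and in particular that $n\ge2r+4$.

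*Step 1: a grid.* Take the Lagrange basis from the proof of Proposition 2. Its elements and its dual functionals have norm $1$. The sum of the variations of its elements on $[0,t]$ is continuous and strictly increasing in $t$, and it is at most $2n^2$. Dividing its range equally gives a set $X\subset[0,\infty)$ of $N=n^5$ points with the following property. Every $t\in[0,\infty]$ has a point $t'\in X$ with
$$|f(t)-f(t')|\le2n^{-3}\|f\|\qquad(f\in V). \tag{11}$$
In particular $\|f\|\le2\|f\|_X$. We number the grid $1,\dots,N$ and regard $V$ as a subspace of $\mathbb R^X$. The uniform and Euclidean norms on $\mathbb R^X$ differ by at most a fixed power of $n$.

Say that a subspace $E\subset V$ *splits* if, for every final segment $I$ of $X$, the distance from $1_If$ to $E$ is negligible for all unit $f$ in a subspace of codimension at most $r$ in $E$. By Lemma 1 and duality, $V$ splits.

Let $E$ split, let $\Pi$ be the Euclidean projection onto $E$, and put $\theta_E(I)=\sum_{k\in I}\Pi_{kk}$. For an interval $I$ and $f\in E$, the operator $M=\Pi1_I\Pi$ satisfies
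$$\langle(M-M^2)f,f\rangle=\|(1-\Pi)1_If\|_2^2 .$$
An interval is a difference of two final segments. By the min-max principle, all but $2r$ eigenvalues of $M$ therefore lie within a negligible $\eta>0$ of $0$ or $1$. The operators $M$ and $1_I\Pi1_I$ have the same nonzero eigenvalues, and their trace is $\theta_E(I)$. Hence
$$\text{each of them has at least }\theta_E(I)-2r-1\text{ eigenvalues in }[1-\eta,1]. \tag{12}$$

*Step 2: a partition of unity.* Each point has $\theta_V$-mass at most $1$, and the total mass is $n$. We can thus choose $1=x_0<\dots<x_p=N$, with $1\le p\le n$, such that each open interval $(x_{i-1},x_i)$ has mass between $2r+2$ and $4r+6$. To do so, choose the points greedily and merge the remainder into the last interval.

Fix $i\ge1$. By (12), some $f\in V$ has $\|f\|_2=1$ and $|f|\le\sqrt\eta$ outside $(x_{i-1},x_i)$. Write $\nabla f(k)=f(k+1)-f(k)$ and $J=[x_{i-1},x_i)$. Then $|\nabla f|\le2\sqrt\eta$ outside $J$.

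The space $\nabla V$ has dimension $m$. Its interpolation determinants at increasing points have a fixed nonzero sign, since up to a fixed factor they are integrals of $\det(e^{-d_jt_k})_{j,k=1}^m$.

Give weight $1$ to the points of $J$ and weight $\eta^{-1/4}$ to the others. Choose a set $Y$ of $m$ points maximizing the modulus of the determinant times the product of the weights. Its Lagrange functions $L_y\in\nabla V$ satisfy
$$|L_y(k)|\le\operatorname{weight}(y)/\operatorname{weight}(k).$$
If $Y$ missed $J$, interpolation would give $|\nabla f|\le2m\eta^{1/4}$ everywhere. Then $f$ would be negligible, contrary to $\|f\|_2=1$. So $Y$ meets $J$.

Take a nonzero $g\in\nabla V$ vanishing on $Y\setminus J$ and at the first $|Y\cap J|-1$ points of $J$. These are $m-1$ zeros, so $g(k)$ is a multiple of the determinant at these points and $k$. It therefore has a constant nonzero sign on the rest of $J$. Normalize it by $\sum_Jg=1$. Then $g\ge0$ on $J$, and $g=\sum_{y\in Y\cap J}g(y)L_y$ has modulus at most $\eta^{1/4}$ outside $J$.

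The partial sums of $1_Jg$ give a nondecreasing function $\tilde H_i$ on $X$ that equals $0$ up to $x_{i-1}$ and $1$ from $x_i$ on. It is negligibly close to some $H_i\in V$.

Put $\tilde H_0=H_0=1$, $\tilde H_{p+1}=H_{p+1}=0$ and $\tilde F_i=\tilde H_i-\tilde H_{i+1}$ for $0\le i\le p$. The $\tilde F_i$ are nonnegative, sum to $1$, and satisfy $\tilde F_i(x_k)=\delta_{ik}$.

The matrix of values of the $H_i-H_{i+1}$ at the $x_k$ is negligibly close to the identity. Inverting it gives functions $F_i$ in their span, negligibly close to $\tilde F_i$, with $F_i(x_k)=\delta_{ik}$. This span contains $1$, so $\sum_iF_i=1$.

Let $E=\{f\in V:f(x_i)=0\text{ for all }i\}$. The map $f\mapsto f-\sum_if(x_i)F_i$ projects $V$ onto $E$, with uniform norm at most $3$ on $X$. The space $E$ splits. Indeed, if $f\in E$ and $u\in V$ is negligibly close to $1_If$, then the $u(x_i)$ are negligible, so the projection of $u$ is also negligibly close to $1_If$. Moreover $\theta_E\le\theta_V$, since $E\subset V$.

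*Step 3: nested spaces with exact supports.* From now on $\Pi$ and $\eta$ refer to $E$. Build a balanced binary tree of intervals, with root $X$ and leaves $[x_0,x_1],(x_1,x_2],\dots,(x_{p-1},x_p]$. It has $L=O(\log n)$ levels.

We define spaces $U_I\subset\mathbb R^I$ from the leaves upwards. Let $U_I^-$ be the sum of the spaces of the children of $I$, or $\{0\}$ for a leaf. Compress $\Pi$ to the Euclidean orthogonal complement of $U_I^-$ in $\mathbb R^I$. Obtain $U_I$ by adding to $U_I^-$ the eigenvectors of this compression with eigenvalue at least $1-\eta$.

By interlacing, $\dim U_I$ is at least the number of such eigenvalues of $1_I\Pi1_I$. On the other hand, $U_I$ has an orthonormal basis of vectors $u$ with $\langle\Pi u,u\rangle\ge1-\eta$, so $(1-\eta)\dim U_I\le\theta_E(I)$. With (12),
$$\theta_E(I)-2r-1\le\dim U_I<\theta_E(I)+1 .$$
Since $\theta_E$ is additive and is at most $4r+8$ on a leaf,
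$$\dim U_I-\dim U_I^-\le R:=4r+9\qquad\text{for every }I.$$
At the root, the same two comparisons give $\dim U_X=\dim E$. Also $\|u-\Pi u\|_2\le\sqrt{n\eta}\,\|u\|_2$ on $U_X$. So $\Pi$ maps $U_X$ isomorphically onto $E$ and moves unit vectors negligibly.

*Step 4: a localized basis.* For a probability vector $\nu$ on $X$, put $\mu(k)=\nu(k)+1/N$. Let $\mathcal B_I$ be an $L^2(\mu)$-orthonormal basis of the $L^2(\mu)$-orthogonal complement of $U_I^-$ in $U_I$. Two intervals of the tree are nested or disjoint, so the $\mathcal B_I$ together form an orthonormal basis of $U_X$. Define
$$\Phi_\nu(k)=\sum_I\mu(I)\sum_{\phi\in\mathcal B_I}\phi(k)^2 .$$
The inner sum is the diagonal of the difference of the reproducing kernels of the fixed spaces $U_I$ and $U_I^-$. Thus $\Phi_\nu$ is continuous in $\nu$. Furthermore,
$$\sum_k\nu(k)\Phi_\nu(k)\le R\sum_I\mu(I)\le2RL .$$

Assign to $\nu$ the set of probability vectors supported where $\Phi_\nu$ is maximal. This correspondence has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem [15]. At the fixed point, $\Phi_\nu\le2RL$ everywhere.

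For this $\nu$, list the functions $\sqrt{\mu(I)}\,\phi$, $\phi\in\mathcal B_I$, as $\tilde h_1,\dots,\tilde h_q$, where $q=\dim E=n-p-1$. They satisfy $|\tilde h_j|\le\sqrt{2RL}$. By the Cauchy–Schwarz inequality, the coefficients of any $u\in U_X$ in this basis have modulus at most $\|u\|_X$. Hence the functions $h_j=\Pi\tilde h_j$ form a basis of $E$, negligibly close to $(\tilde h_j)$, with coefficient functionals of norm at most $2$.

Let $a_{ij}$ be the maximum of $|\tilde h_j|$ on the support of $\tilde F_i$. This support meets at most two leaves, and hence the supports of at most $2RL$ of the $\tilde h_j$. Therefore
$$|\tilde h_j|\le\sum_ia_{ij}\tilde F_i,\qquad\sum_ja_{ij}\le\Lambda:=(2RL)^{3/2}=O(\log^{9/2}n). \tag{13}$$

*Step 5: positivity.* Put $b_i=\frac34-\frac1{4\Lambda}\sum_ja_{ij}\ge\frac12$, and define $n$ elements of $V$ by
$$\xi_j=\frac1{4\Lambda}\Big(h_j+\sum_ia_{ij}F_i\Big)\quad(1\le j\le q),\qquad\zeta_i=b_iF_i\quad(1\le i\le p),$$
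$$\zeta_0=b_0F_0+\frac14-\frac1{4\Lambda}\sum_jh_j .$$
They sum to $1$. By (13), their negative parts on $X$ are negligible.

Suppose that $f=\sum_jc_j\xi_j+\sum_ie_i\zeta_i$ and $\|f\|_X\le1$. Its projection onto $E$ from Step 2 is $\frac1{4\Lambda}\sum_j(c_j-e_0)h_j$, so $|c_j-e_0|\le24\Lambda$. We also have
$$f-e_0=\sum_j(c_j-e_0)\xi_j+\sum_{i\ge1}(e_i-e_0)b_iF_i,\qquad\sum_j|\xi_j(x_k)|\le\tfrac14 .$$
Evaluation at $x_0$ gives $|e_0|\le1+6\Lambda$. Evaluation at $x_i$ then gives $|e_i-e_0|\le4+24\Lambda$. So all the coefficients are $O(\Lambda)$. By homogeneity the $n$ functions are independent, and they form a basis of $V$ with dual norms $O(\Lambda)$.

These functions are bounded by $2$ on $X$, and hence by $4$ on $[0,\infty]$. By (11), each of them is at least $-1/n$ on $[0,\infty]$. Replace each function $\lambda$ by $(\lambda+1/n)/2$. The new functions are nonnegative and still sum to $1$. Each coefficient becomes twice its old value minus the mean of the old coefficients, so the dual norms grow by a factor of at most $3$. This gives an enclosing simplex with $\kappa=O(\Lambda)$. □

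### Theorem 4.

*Proof.* The tensor product of nonnegative bases summing to $1$ is again such a basis. Its dual functionals are the tensor products of the dual functionals. Applying them one variable at a time bounds their norms by the products of the norms. This gives the upper bounds.

For the lower bound, take in each variable the operators $\mathcal T_i,\mathcal T_i^+$ and the weight $W_i$ from the proof of Theorem 2. If $\operatorname{tr}\mathcal T_i<\int W_i$, replace both operators by the mean over $[0,\pi]$ and take $W_i=1/\pi$. The trace and the integral then both equal $1$.

Let $\mathcal T=\bigotimes_i\mathcal T_i$. For nonnegative $f\in V$, formula (6) in each variable gives
$$|\mathcal Tf|\le\Big(\bigotimes_i\mathcal T_i^+\Big)f\le\int_{[0,\pi]^v}f(\theta)\prod_iW_i(\theta_i)\,d\theta .$$
As in (7), every enclosing simplex satisfies $\prod_i\operatorname{tr}\mathcal T_i\le\kappa(S)\prod_i\int W_i$. This is the stated lower bound. The asymptotic formula follows on comparing it with Theorem 1. □
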